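# Sharp Gaussian Approximation and Second-Order Accurate Inference for Online Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast suffix-averaged stochastic subgradient descent (SSGD) for quantile regression approaches a Gaussian law when the learning rate is constant. For covariates with four moments, Wei, Li, Wang and Wu (2026) obtained a coupling error of order $n^{-1/4}$ and a coverage error of order $n^{-1/16}$, up to logarithms. Under the same assumptions we reduce the coupling error to $n^{-1/2}\log n$. An example shows that no admissible learning rate and averaging window can do better. The same rate holds over convex sets with only three moments. Between two and three moments we find the optimal exponent over convex sets and show that the range of valid learning rates shrinks. For a smoother error density we prove an Edgeworth expansion that needs no non-lattice condition. It shows that the parallel Student-$t$ interval has coverage error $O(n^{-1}\log^2n)$.

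## 1 Introduction

When observations arrive as a stream, a regression model and its confidence intervals must be computed in one pass. Quantile regression (Koenker and Bassett, 1978) can be fitted in this way by stochastic subgradient descent (SSGD). A convenient version keeps the learning rate $\gamma$ fixed within a run and averages a suffix of the trajectory (Rakhlin et al., 2012). The resulting intervals rest on a normal approximation, so their reliability depends on its accuracy at a given sample size $n$.

Lee et al. (2025) justify online inference for quantile regression asymptotically, with decaying learning rates. Zhang et al. (2025) prove moment bounds for sub-exponential covariates. The closest work is that of Wei et al. (2026), who assume four moments. Their Theorem 3 couples the normalized suffix average with a Gaussian vector, with an error that is at best of order $n^{-1/4}$ up to logarithms. Their Theorem 4 bounds the coverage error by the fourth root of this quantity. They regard the order $n^{-1/4}$ as sharp, since it agrees with the Bahadur–Kiefer remainder. The fourth root of the learning rate also appears in the remainder bound of Li et al. (2026) for scalar quantiles.

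Quantitative normal approximations are available for other recursions (Anastasiou et al., 2019; Butyrin et al., 2026; Kong and Srikant, 2026; Zhang and Xie, 2026). The convex-set bounds for averaged iterates in Shao and Zhang (2022) and Cai et al. (2026) require noise that is Lipschitz in the parameter, whereas the quantile subgradient jumps. The martingale bounds of Fang et al. (2026) need six moments for the quadratic Wasserstein distance, and their application to gradient descent assumes a constant conditional covariance. In our setting the covariance depends on the iterate, the loss is not strongly convex, and the covariates may be heavy-tailed.

The Bahadur–Kiefer order measures the error of linearization, and it need not limit approximation in distribution. Portnoy (2012) showed this for offline regression quantiles. For SSGD the reason is as follows. Moving the parameter by $\delta$ changes the subgradient by about $|\delta|^{1/2}$ in $\mathcal L^2$, but with three moments it changes the covariance by only $O(|\delta|)$. We therefore compare the actual increments directly with Gaussian ones, without first freezing the subgradient at the target.

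*Contributions.* **(1)** We improve the coupling rate from $n^{-1/4}$ to $n^{-1/2}\log n$ under the assumptions of Wei et al. (2026). We obtain the same rate over convex sets with three moments, and we extend both bounds to every moment order above two (Section 3.1). **(2)** We prove lower bounds that hold for all admissible tunings. They show that the rate $n^{-1/2}\log n$ is exact, including its logarithm, and that three moments are the threshold for it (Section 3.2). **(3)** Under one more smoothness condition we derive an Edgeworth expansion (Section 3.3). The coverage bound for the existing parallel interval falls from about $n^{-1/16}$ to $n^{-1/2}\log n$ without this condition, and to $n^{-1}\log^2n$ with it (Section 4).

*Notation.* We use $|\cdot|$ for the Euclidean and operator norms, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The distance $\mathcal W_2(X,Y)$ is the minimum of $\|X-Y\|_2$ over all couplings. The distance $d_c(X,Y)$ is the supremum of $|\mathbb P(X\in\mathcal C)-\mathbb P(Y\in\mathcal C)|$ over convex Borel sets $\mathcal C$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z$ is a standard normal vector independent of everything else. The dimension $d$ is fixed. Positive constants $c,C,\gamma_0$ may depend on the model, the initial point and the other quantities declared fixed. They never depend on $n$, $\gamma$ or the averaging window.

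## 2 Recursive Quantile Regression

### 2.1 Model and Assumptions

Fix $\tau\in(0,1)$. Let $(y_k,x_k)$ be i.i.d. copies of $(y,x)\in\mathbb R\times\mathbb R^d$, where $y=x^\top\beta^*+\epsilon$ and $\mathbb P(\epsilon\le0\mid x)=\tau$. From any fixed $\beta_0$, SSGD computes
$$\beta_k=\beta_{k-1}+\gamma x_k\big(\tau-\mathbf 1\{y_k<x_k^\top\beta_{k-1}\}\big).$$
We write $F$ and $f$ for the conditional distribution function and density of $\epsilon$ given $x$, suppressing their dependence on $x$.

**Assumption 1 (Conditional density).** There are positive constants $u_0,L,\mu_\tau,M_f$ such that, almost surely, $f\le M_f$, $f(0)\ge\mu_\tau$, and $|f(u)-f(0)|\le L|u|$ for $|u|\le u_0$.

**Assumption 2 (Finite moment).** The matrix $\mathbb E[xx^\top]$ is positive definite, and $\mathbb E|x|^p<\infty$ for some $p>2$.

These are the assumptions of Wei et al. (2026), except that they require $p\ge4$. Put
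$$A=\mathbb E[f(0)xx^\top],\qquad S=\tau(1-\tau)\mathbb E[xx^\top],\qquad B=I-\gamma A,\qquad \rho=1-a\gamma,$$
where $a>0$ is the smallest eigenvalue of $A$.

### 2.2 Convergence under Finite Moments

We first localize the error $\Delta_k=\beta_k-\beta^*$ around its noiseless counterpart. Let $m(\delta)=\mathbb E[x\{F(x^\top\delta)-\tau\}]$ be the population subgradient. Define
$$\bar\Delta_0=\Delta_0,\qquad\bar\Delta_k=\bar\Delta_{k-1}-\gamma m(\bar\Delta_{k-1}),\qquad U_k=\Delta_k-\bar\Delta_k.$$

**Theorem 1 (Convergence of SSGD).** Let Assumptions 1–2 hold and fix $q\in[2,p]$. For all $\gamma\le\gamma_0$, $k\ge0$ and $n\ge1$,
$$|\bar\Delta_k|\le C\rho^k,\qquad \mathbb E|U_k|^q\le C(\gamma^{q/2}+k\gamma^p),\tag{1}$$
$$\sum_{k<n}\mathbb E\min(|U_k|^q,|U_k|^{q-1})\le Cn\gamma^{q/2}.\tag{2}$$

These bounds apply to the original recursion, with no truncation of the covariates. As a result, the approximations below need no exceptional event.

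## 3 Finite-Sample Distribution Theory

For $1\le T\le n$ let $\bar n=n-T+1$, and define
$$\beta_n^{\rm SF}=\frac1{\bar n}\sum_{k=T}^n\beta_k,\qquad W_n=\sqrt n(\beta_n^{\rm SF}-\beta^*).$$
We compare $W_n$ with $\zeta_n\sim\mathcal N(0,V_n)$, where
$$V_n=\sum_{k=1}^nH_kSH_k,\qquad H_k=\frac{\sqrt n\,\gamma}{\bar n}\sum_{j=\max(k,T)}^nB^{j-k}.$$
This is the covariance $V_n(\gamma)$ of Wei et al. (2026).

Fix $c_*\in(0,1]$. We call $(n,\gamma,T)$ *admissible* if
$$n\gamma\ge c_*,\qquad\bar n\ge c_*n,\qquad\gamma\le\gamma_0.$$
Their conditions imply these for large $n$. All tunings from now on are admissible.

### 3.1 Gaussian Approximation of Suffix Averaging

For fixed $s\in(0,1]$, set
$$\mathcal E_n(s)=\sqrt n\,\gamma^{(1+s)/2}+\frac{\rho^T}{\sqrt n\,\gamma}.$$
The first term is the order of the bias caused by the constant learning rate. The second is what remains of the initial error.

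**Theorem 2 (Gaussian approximation).** Let Assumptions 1–2 hold.

(i) If $p\ge2+s$, then $d_c(W_n,\zeta_n)\le C\mathcal E_n(s)$.

(ii) If $p\ge2+2s$, then $\mathcal W_2(W_n,\zeta_n)\le C\mathcal E_n(s)$. For $s<1$ we assume here that $n\gamma^{1+s}\le1$.

When $p\ge4$, part (ii) and Markov's inequality give a coupling such that
$$\mathbb P\Big(|W_n-\zeta_n|>C\mathcal E_n(1)/\sqrt\delta\Big)\le\delta\quad\text{for all }\delta\in(0,1).\tag{3}$$
Theorem 3 of Wei et al. (2026) is (3) with an additional failure probability, and with $\mathcal E_n(1)$ replaced by a quantity that is at least
$$\sqrt n\gamma+\frac{(1-\lambda\gamma)^{T-1}}{\sqrt n\gamma}+\gamma^{1/4}+n^{1/p-1/2}\sqrt{\log n},\qquad\text{where }\lambda\le a/16.$$
Theorem 2 removes the last two terms and replaces $\lambda$ by $a$.

**Remark 1 (Choice of tuning).** Take
$$\gamma=c_0n^{-1}\log n,\qquad T=\lfloor\mathcal Tn\rfloor,\qquad 0<\mathcal T<1,\qquad ac_0\mathcal T\ge2.\tag{4}$$
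This includes the choice recommended by Wei et al. (2026). Then $\mathcal E_n(s)\le Cn^{-s/2}(\log n)^{(1+s)/2}$, which is $Cn^{-1/2}\log n$ for $s=1$. Conversely, every admissible tuning satisfies
$$\mathcal E_n(s)\ge cn^{-s/2}(\log n)^{(1+s)/2}.\tag{5}$$
Indeed, the first term of $\mathcal E_n(s)$ gives (5) if $4an\gamma\ge\log n$. Otherwise $\rho^T\ge e^{-2an\gamma}\ge n^{-1/2}$, and the second term exceeds $4a/\log n$.

### 3.2 Lower Bounds and the Third-Moment Threshold

Both terms of $\mathcal E_n(s)$ are needed, whichever admissible tuning is used.

**Proposition 1 (Lower bounds).** For each $s\in(0,1]$ there is a scalar model satisfying Assumptions 1–2 in which, for every admissible tuning,
$$\sup_z|\mathbb P(W_n\le z)-\mathbb P(\zeta_n\le z)|\ge c\min\{1,\mathcal E_n(s)\},\qquad\mathcal W_2(W_n,\zeta_n)\ge c\,\mathcal E_n(s).$$
For $s=1$ the covariate is constant. For $s<1$ it satisfies $\mathbb P(x>u)=u^{-2-s}$, $u\ge1$.

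For $s=1$, both parts of Theorem 2 are therefore exact up to constants, and (5) shows that the best attainable rate is $n^{-1/2}\log n$. The error law in this example is the one Wei et al. (2026) use to exhibit the bias of full averaging. Belomestny et al. (2026) give related lower bounds for smooth objectives with decaying learning rates.

For $s<1$, applying the proposition with $s'$ slightly above $s$ shows that the exponent in Theorem 2(i) cannot be increased. We do not claim that the moment condition in part (ii) is optimal in this range.

Heavy tails also restrict the learning rate. In the model with $s<1$, take $\gamma=n^{-\nu}$ with $0<\nu<1$, and $T=\lceil n/2\rceil$. Theorem 2(i), used with exponents just below $s$, and Proposition 1 give
$$d_c(W_n,\zeta_n)\to0\quad\Longleftrightarrow\quad\nu>\frac1{1+s}.$$
Thus the usual range $1/2<\nu<1$ is valid under three moments, and no lower moment order guarantees it.

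### 3.3 Edgeworth Expansion

To identify the leading error, we need a first-order expansion of the density at zero.

**Assumption 3 (Smooth density).** Almost surely, $f'(0)$ exists and $|f(u)-f(0)-f'(0)u|\le Lu^2$ for $|u|\le u_0$.

Fix a unit vector $v$ and write $V_v=v^\top V_nv$. Let $\Gamma$ solve $A\Gamma+\Gamma A=S$, and put
$$b=-\tfrac12A^{-1}\mathbb E\big[f'(0)(x^\top\Gamma x)\,x\big],\qquad\mathcal R_n=\gamma\log n+\sqrt n\,\gamma^{3/2}.$$
The vector $\gamma b$ has the form of the stationary bias found by Dieuleveut et al. (2020) for smooth losses. In the scalar case $b$ is the curvature coefficient of Li et al. (2026).

**Theorem 3 (Edgeworth expansion).** Let Assumptions 1–3 hold with $p\ge4$. Suppose that $\gamma\le n^{-1/2}$ and $a\gamma T\ge\frac32\log n$. Then
$$\sup_z\left|\mathbb P\Big(\frac{v^\top W_n-\sqrt n\gamma\,v^\top b}{\sqrt{V_v}}\le z\Big)-\Phi(z)+\frac{\kappa_n}{6V_v^{3/2}}(z^2-1)\phi(z)\right|\le C\mathcal R_n,$$
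where $\kappa_n$ is given by (E.6) and satisfies $|\kappa_n|\le Cn^{-1/2}$.

Under (4), $\mathcal R_n=O(n^{-1}\log^2n)$. Dippon (2008) developed Edgeworth expansions for Robbins–Monro procedures. Theorem 3 allows a discontinuous update and imposes no Cramér condition. In particular, it covers $x\equiv1$, where the subgradient takes only two values.

The smoothing comes from the averaging itself, because the weights $H_k$ decrease linearly towards zero at the end of the stream. That unequal weights can smooth a lattice sum is known from rank statistics (Albers et al., 1976).

## 4 Online Inference

### 4.1 Parallel Confidence Intervals

We analyze the interval of Zhu et al. (2024) and Wei et al. (2026) without modification. Fix $K\ge2$ and run SSGD on $K$ independent streams of length $n$, with the same initial point and tuning. Let $\bar\beta_v$ and $\hat\sigma_v^2$ be the sample mean and the unbiased sample variance of the $K$ values of $v^\top\beta_n^{\rm SF}$. Define
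$$\hat t_v=\frac{\sqrt K(\bar\beta_v-v^\top\beta^*)}{\hat\sigma_v},\qquad\widehat{\rm CI}_v=\Big[\bar\beta_v\pm\frac{q_\alpha\hat\sigma_v}{\sqrt K}\Big],$$
with $\hat t_v=0$ if $\hat\sigma_v=0$. Here $q_\alpha$ is the $(1-\alpha/2)$ quantile of the $t_{K-1}$ distribution, whose density we denote by $f_{K-1}$.

### 4.2 Coverage Error

**Theorem 4 (Coverage).** Let Assumptions 1–2 hold.

(i) If $p\ge2+s$, then $\sup_z|\mathbb P(\hat t_v\le z)-\mathbb P(t_{K-1}\le z)|\le C\mathcal E_n(s)$. The coverage error of $\widehat{\rm CI}_v$ obeys the same bound.

(ii) Under the conditions of Theorem 3, put $\mu_n=\sqrt{Kn/V_v}\;\gamma\,v^\top b$. Uniformly in $\alpha\in(0,1)$,
$$\mathbb P(v^\top\beta^*\in\widehat{\rm CI}_v)=1-\alpha-q_\alpha f_{K-1}(q_\alpha)\,\mu_n^2+O(\mathcal R_n+\mu_n^4).$$

Under (4), part (i) gives a coverage error $O(n^{-1/2}\log n)$ with three moments, and part (ii) gives $O(n^{-1}\log^2n)$.

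The second order is also attained. Fix $\alpha$ and suppose that $v^\top b\ne0$. Then $\mathcal R_n/\mu_n^2\le C\{\log n/(n\gamma)+(n\gamma)^{-1/2}\}$, where $C$ does not depend on $c_0$. For $c_0$ large enough and all large $n$, the interval therefore undercovers by an amount of exact order $n^{-1}\log^2n$.

## Appendix A. Regularity Lemmas

We decrease $\gamma_0$ whenever necessary. In particular $\gamma|A|\le1/2$, and an admissible $n\ge c_*/\gamma_0$ may be taken as large as needed.

Let $\mathcal F_k$ be generated by the first $k$ observations. Define
$$g(\delta)=x(\tau-\mathbf 1\{\epsilon<x^\top\delta\}),\qquad R(\delta)=A\delta-m(\delta),\qquad S(\delta)=\operatorname{Cov}g(\delta),$$
so that $\mathbb Eg(\delta)=-m(\delta)$. Let $g_k$ be $g(\Delta_{k-1})$ evaluated at the $k$th observation, and set
$$\xi_k=g_k+m(\Delta_{k-1}),\qquad\eta_k=g_k+A\Delta_{k-1}=\xi_k+R(\Delta_{k-1}).$$
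The $\xi_k$ are martingale differences with $|\xi_k|\le|x_k|+C$. Iterating $\Delta_k=B\Delta_{k-1}+\gamma\eta_k$ and averaging gives
$$W_n=M_n,\qquad M_k:=\gamma^{-1}H_0\Delta_0+\sum_{j=1}^kH_j\eta_j.\tag{A.1}$$

**Lemma 1.** Let Assumptions 1–2 hold with $p\ge2+s$. Then
$$|m(\delta)|\le C\min(1,|\delta|),\qquad|R(\delta)|\le C\min(|\delta|^{1+s},|\delta|),\qquad|S(\delta)-S|\le C|\delta|^s.$$
Moreover, $u^\top\{m(\delta+u)-m(\delta)\}\ge0$ for all $\delta,u$. There is $\delta_0>0$ such that this quantity is at least $c\min(|u|^2,|u|)$ whenever $|\delta|\le\delta_0$.

*Proof.* Assumption 1 gives $|F(z)-\tau|\le C\min(1,|z|)$ and $|F(z)-\tau-f(0)z|\le C\min(z^2,|z|)$ for all real $z$. The three bounds follow from these inequalities and the identity
$$S(\delta)-S=(1-2\tau)\mathbb E[xx^\top\{F(x^\top\delta)-\tau\}]-m(\delta)m(\delta)^\top.\tag{A.2}$$
Next,
$$u^\top\{m(\delta+u)-m(\delta)\}=\mathbb E\big[x^\top u\,\{F(x^\top\delta+x^\top u)-F(x^\top\delta)\}\big],$$
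and the integrand is nonnegative. Choose $C_0$ so that $\mathbb E[xx^\top\mathbf 1\{|x|\le C_0\}]\succ0$. Then choose $\delta_0$ so that $f\ge\mu_\tau/2$ on $[-2C_0\delta_0,2C_0\delta_0]$. For $|\delta|,|u|\le\delta_0$, the event $\{|x|\le C_0\}$ contributes at least $c|u|^2$. For larger $u$, replacing $m(\delta+u)$ by $m(\delta+\delta_0u/|u|)$ can only decrease the left side, which gives the lower bound $c\delta_0|u|$. ∎

To describe the weights, put
$$r_k=n-k+1,\qquad w_k=\frac{\min(1,\gamma r_k)}{\sqrt n},\qquad\sigma_k=w_k\sqrt{r_k},\qquad\pi_k=\rho^{(T-k)_+},$$
$$\Sigma_k=\sum_{j=k+1}^nH_jSH_j,\qquad e_k=\pi_kr_k^{-1/2}(\rho^k+\sqrt\gamma)^{1+s}+\sigma_kr_k^{-1-s/2}.$$
Note that $\sigma_k/3\le\sigma_{k+1}\le\sigma_k\le1$ for $1\le k<n$, and that $\sigma_k\ge c$ for $k\le T$.

**Lemma 2.** We have $|H_k|\le Cw_k\pi_k$ for $0\le k\le n$, and $H_k\succeq cw_kI$ for $T\le k\le n$. Furthermore,
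$$c\sigma_k^2I\preceq\Sigma_{k-1}\preceq C\sigma_k^2I\quad(1\le k\le n),\qquad|M_0|+\sum_{k=1}^ne_k\le C\mathcal E_n(s).$$
In particular, $cI\preceq V_n\preceq CI$.

*Proof.* Summing the geometric series gives
$$H_k=\frac{\sqrt n}{\bar n}A^{-1}B^{(T-k)_+}\big(I-B^{\min(r_k,\bar n)}\big),$$
which yields both bounds on $H_k$. The upper bound on $\Sigma_{k-1}$ holds because $w_j$ is nonincreasing. For the lower bound with $k\ge T$, keep the terms with $r_j\ge r_k/2$. For $k<T$, use $\Sigma_{k-1}\succeq\Sigma_{T-1}$.

The bound on $H_0$ gives $|M_0|\le C\rho^T/(\sqrt n\gamma)$. Next, $\pi_k\rho^k\le\rho^T$, and $\rho^{sk}$ decreases in $k$ while $r_k^{-1/2}$ increases. Chebyshev's sum inequality therefore gives
$$\sum_k\pi_k\rho^{(1+s)k}r_k^{-1/2}\le\frac{\rho^T}n\sum_k\rho^{sk}\sum_kr_k^{-1/2}\le\frac{C\rho^T}{\sqrt n\gamma}.$$
Finally, $\sum_kr_k^{-1/2}\le2\sqrt n$. The inequality $\min(1,\gamma r)\le(\gamma r)^{(1+s)/2}$ gives $\sigma_kr_k^{-1-s/2}\le n^{-1/2}\gamma^{(1+s)/2}$. ∎

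## Appendix B. Proof of Theorem 1

Use Lemma 1 with $s=\min(p-2,1)$. For small $\gamma$,
$$|\bar\Delta_k|^2\le|\bar\Delta_{k-1}|^2-c\gamma\min(|\bar\Delta_{k-1}|^2,|\bar\Delta_{k-1}|).$$
The sequence $|\bar\Delta_k|$ is therefore bounded, and hence $|\bar\Delta_k|\le Ce^{-c\gamma k}$. We also have $|\bar\Delta_k|\le(\rho+C\gamma|\bar\Delta_{k-1}|^s)|\bar\Delta_{k-1}|$. Since $\gamma\sum_k|\bar\Delta_k|^s\le C$, it follows that $|\bar\Delta_k|\le C\rho^k$. Choose an integer $k_1\in[1/\gamma,C/\gamma]$ such that $|\bar\Delta_k|\le\delta_0$ for $k\ge k_1$.

The increment $U_k-U_{k-1}$ is bounded by $\gamma(|x_k|+C)$. Its conditional mean is $-\gamma\tilde m_k$, where $\tilde m_k=m(\Delta_{k-1})-m(\bar\Delta_{k-1})$. For $(l,j)\in\{(0,q),(0,p),(1,p)\}$, the function $(|u|-l)_+^j$ is twice continuously differentiable, with Hessian bounded by $C(|u|-l)_+^{j-2}$. With $z=(|U_{k-1}|-l)_+$, Taylor's theorem gives
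$$\mathbb E[(|U_k|-l)_+^j\mid\mathcal F_{k-1}]\le z^j-j\gamma z^{j-1}\frac{U_{k-1}^\top\tilde m_k}{|U_{k-1}|}+C(\gamma^2z^{j-2}+\gamma^j),\tag{B.1}$$
where the middle term is zero if $z=0$.

For $k\le k_1$, take $l=0$ and drop the middle term, which is nonpositive. Since $\gamma^2z^{j-2}\le\gamma z^j+\gamma^{1+j/2}$ and $U_0=0$, iteration gives $\mathbb E|U_k|^j\le C\gamma^{j/2}$ for $j\in\{q,p\}$.

For $k>k_1$, first take $(l,j)=(1,p)$. By Lemma 1 the middle term is at most $-c\gamma z^{p-1}$. It absorbs $C\gamma^2z^{p-2}$ unless $z\le C\gamma$. The expectation thus increases by at most $C\gamma^p$ per step, and
$$\mathbb E(|U_k|-1)_+^p\le C(\gamma^{p/2}+k\gamma^p).\tag{B.2}$$
Now take $(l,j)=(0,q)$. Half of the middle term absorbs $C\gamma^2z^{q-2}$ unless $z\le C\sqrt\gamma$. Hence
$$\mathbb E|U_k|^q\le\mathbb E|U_{k-1}|^q-c\gamma\,\mathbb E\min(|U_{k-1}|^q,|U_{k-1}|^{q-1})+C\gamma^{1+q/2}.\tag{B.3}$$
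Summing (B.3) and using the bound for $k\le k_1$ proves (2).

Finally, $\min(z^q,z^{q-1})\ge z^q/2-2^p(z-1)_+^p$. Thus (B.2) and (B.3) imply
$$\mathbb E|U_k|^q\le(1-c\gamma)\mathbb E|U_{k-1}|^q+C\gamma(\gamma^{q/2}+k\gamma^p).$$
Iteration proves (1). ∎

## Appendix C. Proof of Theorem 2

Until the last paragraph of this appendix, assume $n\gamma^{1+s}\le1$. Part (i) is trivial otherwise. Apply Theorem 1 with $(p,q)=(2+s,2)$ for part (i), and with $p=q=2+2s$ for part (ii). In both cases,
$$\|\Delta_k\|_q\le C(\rho^k+\sqrt\gamma),\qquad 0\le k\le n.\tag{C.1}$$
We also use the following inequality, obtained by comparing $z\ge0$ with $r^{-1/2}$:
$$r^{-1}z^s\le r^{-1/2}z^{1+s}+r^{-1-s/2}.\tag{C.2}$$

### C.1 Convex sets

We use Lindeberg replacement with a recursive concentration bound, in the manner of Bolthausen (1982). Let $Y_k=M_k+\Sigma_k^{1/2}Z$ and $D_k=d_c(Y_k,\zeta_n)$. Then $Y_n=W_n$ and $D_0\le C|M_0|$.

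Fix a convex set $\mathcal C$ other than $\emptyset$ and $\mathbb R^d$, and let $\varrho(y)=\operatorname{dist}(y,\partial\mathcal C)$. The standard Gaussian measure of the $u$-neighborhood of the boundary of a convex set is at most $C_du$ (Ball, 1993). Hence $\mathbb P(\varrho(\zeta_n)\le u)\le Cu$.

The set $\{\varrho\le u\}$ is a difference of two nested convex sets. Also, $|Y_{k-1}-M_{k-1}|\le C\sigma_k$ with probability at least $1/2$, independently of $M_{k-1}$. Consequently,
$$\mathbb P(\varrho(M_{k-1})\le u)\le C(u+\sigma_k+D_{k-1}).\tag{C.3}$$
Put $\chi_k(u)=\exp\{-(\varrho(M_{k-1})/\sigma_k-u)_+\}$. Integrating (C.3) gives
$$\mathbb E\chi_k(u)\le C(1+u)(\sigma_k+D_{k-1}),\qquad u\ge0.\tag{C.4}$$

Let $1\le k<n$ and $\varphi(y)=\mathbb P(y+\Sigma_k^{1/2}Z\in\mathcal C)$. Derivatives of a Gaussian density integrate to zero, and $\mathbf 1_{\mathcal C}$ is constant on the open ball of radius $\varrho(y)$ about $y$. Lemma 2 and Gaussian tail bounds therefore give
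$$|\nabla^j\varphi(y)|\le C\sigma_k^{-j}e^{-\varrho(y)/\sigma_k},\qquad j=1,2,3.$$
With an independent $\xi'\sim\mathcal N(0,S)$,
$$\mathbb P(Y_k\in\mathcal C)-\mathbb P(Y_{k-1}\in\mathcal C)=\mathbb E\varphi(M_{k-1}+H_k\eta_k)-\mathbb E\varphi(M_{k-1}+H_k\xi').$$
Replacing $\eta_k$ by $\xi_k$ costs at most $C\pi_kr_k^{-1/2}\mathbb E|\Delta_{k-1}|^{1+s}\le Ce_k$.

Now expand both terms to second order at $M_{k-1}$. The linear terms have mean zero. By Lemma 1, (C.2) and (C.4), the means of the quadratic terms differ by at most
$$C\pi_kr_k^{-1}\mathbb E\big[|\Delta_{k-1}|^s\chi_k(0)\big]\le Ce_k+Cr_k^{-1-s/2}D_{k-1}.$$

Both increments are bounded by $\sigma_kX$, where $X=Cr_k^{-1/2}(1+|x_k|+|\xi'|)$ is independent of $\mathcal F_{k-1}$. If $X\le1$, each Taylor remainder is at most $CX^3\chi_k(1)$. If $X>1$, we bound the increment of $\varphi$ and the two Taylor terms separately, which gives $C\{X\chi_k(X)+X^2\chi_k(0)\}$. By (C.4), the expected remainders are at most
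$$C\,\mathbb E\min(X^2,X^3)\,(\sigma_k+D_{k-1})\le Cr_k^{-1-s/2}(\sigma_k+D_{k-1}).$$
Taking the supremum over $\mathcal C$, we obtain
$$D_k\le(1+Cr_k^{-1-s/2})D_{k-1}+Ce_k.$$
Since $\sum_rr^{-1-s/2}<\infty$, Lemma 2 gives $D_{n-1}\le C\mathcal E_n(s)$.

It remains to treat the last step. On $\{|\Delta_{n-1}|\le1\}$, the indicators $\mathbf 1_{\mathcal C}(Y_n)$ and $\mathbf 1_{\mathcal C}(Y_{n-1})$ agree unless $\varrho(M_{n-1})\le C\sigma_n(1+|x_n|+|Z|)$. By (C.3) and Markov's inequality,
$$D_n\le C(D_{n-1}+\sigma_n)+\mathbb E|\Delta_{n-1}|^{1+s}\le C(D_{n-1}+e_n).$$
This proves part (i). ∎

### C.2 Mean-square coupling

The next lemma adapts the method of Zhai (2018) to unequal covariances.

**Lemma 3.** Let $X$ be centered with $|X|\le C_0$ and covariance $\Omega$, and let $0\preceq\Theta\preceq I$. Then, with $C$ depending only on $C_0$ and $d$,
$$\mathcal W_2\big(X+(I-\Theta)^{1/2}Z,\;Z\big)\le C\big(|\Omega-\Theta|+\mathbb E|X|^3+|\Theta|^{3/2}\big).$$

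*Proof.* Put $\varepsilon=\max(\|X\|_3,|\Theta|^{1/2})$. The left side is bounded, so we may assume $\varepsilon\le1/2$. Talagrand (1996) proved that the squared $\mathcal W_2$ distance to the standard Gaussian is at most twice the relative entropy. It is therefore at most twice the chi-square divergence $\chi^2$.

Let $X'$ be an independent copy of $X$, and let $J=(I-\Theta^2)^{-1}$. A Gaussian integral gives
$$1+\chi^2=(\det J)^{1/2}\,\mathbb Ee^{q_1-q_2},\qquad q_1=X^\top JX',\quad q_2=\tfrac12\big(X^\top\Theta JX+X'^\top\Theta JX'\big).$$
Both $q_1$ and $q_2$ are bounded, and $\mathbb Eq_1=\mathbb Eq_1q_2=0$. Up to errors $O(\varepsilon^6)$,
$$\mathbb Eq_2=\operatorname{tr}(\Theta\Omega),\qquad\mathbb Eq_1^2=\operatorname{tr}(\Omega^2),\qquad(\det J)^{1/2}=1+\tfrac12\operatorname{tr}(\Theta^2).$$
Also $\mathbb Eq_2^2+\mathbb E|q_1|^3+\mathbb E|q_2|^3=O(\varepsilon^6)$. Expanding the exponential gives $\chi^2=\frac12\operatorname{tr}\{(\Omega-\Theta)^2\}+O(\varepsilon^6)$. ∎

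We truncate at a level determined by the number of remaining steps. Let $\tilde\xi_k$ be $g_k\mathbf 1\{|x_k|^2\le r_k\}$ minus its conditional mean, and let $\tilde M_k=\sum_{j\le k}H_j\tilde\xi_j$. Martingale orthogonality gives
$$\Big\|\sum_kH_k(\xi_k-\tilde\xi_k)\Big\|_2^2\le\frac Cn\,\mathbb E\big[|x|^2\min(n,|x|^2)\big]\le Cn^{-s}.$$
By (C.1), $\|H_kR(\Delta_{k-1})\|_2\le Ce_k$. Thus (A.1), Lemma 2 and (5) give $\|W_n-\tilde M_n\|_2\le C\mathcal E_n(s)$.

Conditionally on $\mathcal F_{k-1}$, apply Lemma 3 with
$$X=\Sigma_{k-1}^{-1/2}H_k\tilde\xi_k,\qquad\Theta=\Sigma_{k-1}^{-1/2}H_kSH_k\Sigma_{k-1}^{-1/2}.$$
Since $|\Sigma_{k-1}^{-1/2}H_k|\le C\pi_kr_k^{-1/2}$, we have $|X|\le C$ and $|\Theta|\le C/r_k$. The conditional third moment of $|X|$ is at most $Cr_k^{-1-s/2}$. Truncation changes the conditional covariance of $\xi_k$ by at most $Cr_k^{-s/2}$, so
$$|\Omega-\Theta|\le C\pi_kr_k^{-1}|\Delta_{k-1}|^s+Cr_k^{-1-s/2}.$$
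Multiply the conditional couplings by $\Sigma_{k-1}^{1/2}$, add $\tilde M_{k-1}$, and average their squared costs. By (C.1) and (C.2),
$$\mathcal W_2\big(\tilde M_k+\Sigma_k^{1/2}Z,\;\tilde M_{k-1}+\Sigma_{k-1}^{1/2}Z\big)\le Ce_k.$$
Summing over $k$ proves part (ii) when $n\gamma^{1+s}\le1$.

Finally, let $s=1$ and $n\gamma^2>1$, so that $\mathcal E_n(1)>1$. Lemma 1 gives $|R(\Delta_k)|\le C\rho^{2k}+C\min(|U_k|^2,|U_k|)$. By Cauchy–Schwarz and (2) with $q=4$,
$$\sum_{k<n}\big\|\min(|U_k|^2,|U_k|)\big\|_2\le Cn\gamma.$$
Since $\|\sum_kH_k\xi_k\|_2\le C$, (A.1) yields $\|W_n\|_2+\|\zeta_n\|_2\le C\mathcal E_n(1)$. Any coupling then gives the claim. ∎

## Appendix D. Proof of Proposition 1

Take $d=1$, $\tau=1/2$ and $\Delta_0=-1/2$, with $\epsilon$ independent of $x$. Write $\mathcal E=\mathcal E_n(s)$. In this appendix, $o(\cdot)$ refers to $\gamma_0\to0$, uniformly over admissible tunings.

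**The models.** We construct a model in which, for every $k$,
$$R(\Delta_k)\le-c\min(|\Delta_k|,1)^{1+s}+C\Delta_k\mathbf 1\{\Delta_k>1\}.\tag{D.1}$$

For $s=1$, let $x\equiv1$ and $F(u)=(u+2^{-1/2})^2$ on $[-2^{-1/2},1-2^{-1/2}]$. On this interval $R(\delta)=-\delta^2$. To its left $R(\delta)=\sqrt2\delta+1/2$, and to its right $R(\delta)=\sqrt2\delta-1/2$. The iterates satisfy $\Delta_k\le1-2^{-1/2}+\gamma/2\le1/3$, so (D.1) holds.

For $s<1$, let $x$ have density $(2+s)u^{-3-s}$ on $[1,\infty)$. For a fixed small $\mu\in(0,1/4)$, let $f=\mu$ on $[-1/(2\mu),1]$ and $f=1/2-\mu$ on $(1,2]$. Put $\tilde F(u)=F(u)-1/2-\mu u$, so that $R(\delta)=-\mathbb E[x\tilde F(x\delta)]$. Since $\tilde F$ vanishes on $[-1,1]$,
$$R(\pm\delta)=-(2+s)\,\delta^{1+s}\int_1^\infty\tilde F(\pm u)u^{-2-s}\,du,\qquad0<\delta\le1.$$
The integral with the minus sign is positive, because $\tilde F(-u)=(\mu u-1/2)_+$. The other is positive for small $\mu$, because $\tilde F(u)\ge\frac12\mathbf 1\{u\ge2\}-\mu u$ for $u\ge0$. Also $R(\delta)\le R(-1)$ for $\delta<-1$, and $R(\delta)\le A\delta$ for $\delta>1$. This proves (D.1).

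**The drift.** Here $H_k>0$ and $M_0\le-c\rho^T/(\sqrt n\gamma)$. By (A.1) and (D.1), $W_n\le Y-J_1+J_2$, where
$$Y=\sum_kH_k\xi_k,\qquad J_1=|M_0|+c\sum_kH_k\min(|\Delta_{k-1}|,1)^{1+s},\qquad J_2=C\sum_kH_k\Delta_{k-1}\mathbf 1\{\Delta_{k-1}>1\}.$$
For $s=1$ we have $J_2=0$. For $s<1$, the map $\delta\mapsto\delta-\gamma m(\delta)$ is increasing and fixes zero, so $\bar\Delta_k\le0$. Then (2) with $q=2$ gives $\mathbb EJ_2\le C\sqrt n\gamma$. In both cases $\mathbb EJ_2=o(\mathcal E)$.

We claim that, for some constant $c_1>0$,
$$\mathbb P(J_1\ge c_1\mathcal E)\ge2c_1.\tag{D.2}$$
Let $\varphi$ be smooth, equal to $y^2$ on $[-1,1]$, and constant outside $[-2,2]$. Write $y=\delta/\sqrt\gamma$. Since $g(\delta)^2=x^2/4$, Taylor's theorem and dominated convergence give, uniformly in $\delta$,
$$\mathbb E\varphi(y+\sqrt\gamma g(\delta))-\varphi(y)=\tfrac12\gamma S\varphi''(y)+O(\gamma|y\varphi'(y)|)+o(\gamma).$$
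This is at least $\gamma S/2$ when $|y|\le c_2$, for a small constant $c_2$. It is at least $-C\gamma$ for all $y$.

Let $\theta$ be the fraction of indices $k\in[T,T+\bar n/2]$ with $|\Delta_{k-1}|>c_2\sqrt\gamma$. Sum the expected increments of the bounded sequence $\varphi(\Delta_k/\sqrt\gamma)$ over these indices. This gives $S/2-C\,\mathbb E\theta\le C/(n\gamma)$.

If $n\gamma$ exceeds a large constant, then $\mathbb E\theta\ge c$, and so $\mathbb P(\theta\ge c/2)\ge c/2$. Since $H_k\ge cn^{-1/2}$ on these indices, (D.2) follows. If $n\gamma$ is below that constant, then $|M_0|\ge c\sqrt n\ge c\mathcal E$, and (D.2) is immediate.

**Conclusion.** By (D.2), $\mathcal W_2(W_n,\zeta_n)\ge|\mathbb EW_n|\ge\mathbb EJ_1-\mathbb EJ_2\ge c\mathcal E$.

Since $\mathbb EY^2\le C$, the event $\{J_1\ge c_1\mathcal E,\ |Y|\le C_1\}$ has probability at least $c_1$ for some constant $C_1$. By Markov's inequality for $J_2$,
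$$\mathbb P(W_n\le C_1-c_1\mathcal E/2)\ge c_1-o(1).$$
The corresponding probability for $\zeta_n$ is below $c_1/2$ once $\mathcal E$ exceeds a large constant $C_2$. This settles the case $\mathcal E>C_2$.

Now let $\mathcal E\le C_2$. The same event gives $\mathbb E\Phi(W_n)\le\mathbb E\Phi(Y)-c\mathcal E+\mathbb EJ_2$. Replace the increments of $Y$ by Gaussian ones as in Section C.1, using the functions $y\mapsto\mathbb E\Phi(y+\Sigma_k^{1/2}Z)$. Their second and third derivatives are uniformly bounded. By (A.2), $S(\delta)-S=-m(\delta)^2$. With $X=(1+|x|+|\xi'|)/\sqrt n$, we obtain
$$|\mathbb E\Phi(Y)-\mathbb E\Phi(\zeta_n)|\le C\sum_kH_k^2\,\mathbb Em(\Delta_{k-1})^2+Cn\,\mathbb E\min(X^2,X^3).$$
By Theorem 1, the first term is at most $C\{\gamma+\rho^T/(n\gamma)\}\le C\mathcal E/\sqrt n$. Direct integration bounds the second by $Cn^{-s/2}$, which is $o(\mathcal E)$ by (5). Hence $\mathbb E\Phi(\zeta_n)-\mathbb E\Phi(W_n)\ge c\mathcal E$. The left side equals $\int\{\mathbb P(W_n\le z)-\mathbb P(\zeta_n\le z)\}\phi(z)\,dz$, which proves the claim. ∎

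## Appendix E. Proof of Theorem 3

We follow the characteristic function backward in time. A quadratic polynomial in the current error absorbs its leading dependence on the state.

### E.1 One step

Let $\eta=g(\delta)+A\delta$ and $\psi(\theta)=\mathbb Ee^{i\theta^\top g(0)}$. Choose $c_1\le1$ so that $1/2\le|\psi(\theta)|\le e^{-c|\theta|^2}$ for $|\theta|\le c_1$. Write $\mathbb E_\theta[\,\cdot\,]=\psi(\theta)^{-1}\mathbb E[e^{i\theta^\top\eta}\,\cdot\,]$, and define
$$\mathcal H(\theta)=-\tfrac12\mathbb E[f'(0)(\theta^\top x)xx^\top],\qquad\mathcal B(\theta)=\tfrac12(1-2\tau)\mathbb E[f(0)(\theta^\top x)^2x].$$

**Lemma 4.** There is a vector $\mathcal L(\theta)=-\mathcal B(\theta)+O(|\theta|^3)$ such that, uniformly in $|\theta|\le c_1$ and $\delta\in\mathbb R^d$,
$$\begin{aligned}
\mathbb E_\theta[1]&=1+\mathcal L(\theta)^\top\delta+i\delta^\top\mathcal H(\theta)\delta+O(|\theta||\delta|^3+|\theta|^2|\delta|^2),\\
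\mathbb E_\theta[1]&=1+O(|\theta||\delta|^2+|\theta|^2|\delta|),\\
\mathbb E_\theta[\eta]&=iS\theta+O(|\theta|^2+|\delta|^2),\\
\mathbb E_\theta[\eta\eta^\top]&=S+O(|\theta|+|\delta|+|\delta|^2).
\end{aligned}$$

*Proof.* Let $\chi=e^{-i(1-\tau)\theta^\top x}-e^{i\tau\theta^\top x}+i\theta^\top x$. Then $|\chi|\le(\theta^\top x)^2$ and $\chi=-\frac12(1-2\tau)(\theta^\top x)^2+O(|\theta^\top x|^3)$. Conditioning on $x$ and using four moments gives
$$\begin{aligned}
\mathbb Ee^{i\theta^\top g(\delta)}-\psi(\theta)&=\mathbb E\big[\{F(x^\top\delta)-\tau\}(\chi-i\theta^\top x)\big]\\
&=-i\theta^\top m(\delta)+\mathbb E[f(0)\chi x]^\top\delta+O(|\theta|^2|\delta|^2).
\end{aligned}$$
The first line also shows that this difference is $O(|\theta||\delta|)$. Multiplying by $e^{i\theta^\top A\delta}$, we obtain
$$\mathbb Ee^{i\theta^\top\eta}-\psi(\theta)=i\theta^\top R(\delta)+\psi(\theta)\mathcal L(\theta)^\top\delta+O(|\theta|^2|\delta|^2),$$
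where $\psi(\theta)\mathcal L(\theta)=i\{\psi(\theta)-1\}A\theta+\mathbb E[f(0)\chi x]$.

We have $\psi(\theta)=1+O(|\theta|^2)$ and $R(\delta)=O(|\delta|^2)$. Assumptions 1 and 3 give $|F(u)-\tau-f(0)u-f'(0)u^2/2|\le C|u|^3$ for all $u$. Hence $\theta^\top R(\delta)=\delta^\top\mathcal H(\theta)\delta+O(|\theta||\delta|^3)$. This proves the first two expansions.

For $|\delta|\le1$, the last two follow from $\mathbb E\eta=O(|\delta|^2)$, $\mathbb E\eta\eta^\top=S+O(|\delta|)$ and $\mathbb E|\eta|^3\le C$. For $|\delta|>1$, they follow from $\mathbb E|\eta|^2\le C|\delta|^2$. ∎

### E.2 Backward recursion

Let $k_0=\lfloor T/3\rfloor$. The conditions of the theorem and (1) with $p=q=4$ give
$$\pi_{k_0}\le1/n,\qquad\|\Delta_k\|_4\le C\sqrt\gamma\quad(k_0\le k\le n).\tag{E.1}$$
Fix $|t|\le1/\gamma$ and put
$$h_k=H_kv,\qquad\theta_k=th_k,\qquad\vartheta_k=|t|w_k,\qquad z_k=|t|\sigma_k.$$
Thus $|\theta_k|\le C\vartheta_k$. Since $z_k$ is nonincreasing and $z_n\le n^{-1/2}$, the indices $k>k_0$ with $z_k\le\log n$ form a nonempty range $k_t<k\le n$. On this range,
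$$\vartheta_k^3=\vartheta_kz_k^2/r_k\le n^{-1/2}\log^2n.\tag{E.2}$$
So $|\theta_k|\le c_1$, and $\psi$ is evaluated only near the origin. This is why no non-lattice condition is needed.

Start from $P_n=0$, $\ell_n=0$ and $\Pi_n=1$. For $k_t<k\le n$, define
$$\begin{aligned}
P_{k-1}&=BP_kB+\mathcal H(\theta_k),&\ell_{k-1}&=B\ell_k+\mathcal L(\theta_k)-2\gamma BP_kS\theta_k,\\
\alpha_k&=i\gamma\ell_k^\top S\theta_k+i\gamma^2\operatorname{tr}(P_kS),\qquad&\Pi_{k-1}&=\Pi_k\psi(\theta_k)e^{\alpha_k}.
\end{aligned}$$
The matrices $P_k$ are real and symmetric. Let
$$Q_k(\delta)=\ell_k^\top\delta+i\delta^\top P_k\delta,\qquad\Psi_k=\Pi_k\,\mathbb E\big[e^{itv^\top M_k}\{1+Q_k(\Delta_k)\}\big].$$
Then $\Psi_n$ is the characteristic function of $v^\top W_n$.

Summing the recursions, first for $P$ and then for $\ell$, gives for $j\in\{k-1,k\}$
$$|P_j|\le C\vartheta_k\min(r_k,1/\gamma),\qquad|\ell_j|\le C\vartheta_k^2\min(r_k,1/\gamma).\tag{E.3}$$
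Put $\omega_k=\vartheta_k^2+\sqrt\gamma\vartheta_k$ and $N_k=\max_{j\in\{k-1,k\}}(|\ell_j|+\sqrt\gamma|P_j|)$. By (E.3),
$$\gamma N_k\le C\omega_k,\qquad N_k\le C(z_k+z_k^2),\qquad|\alpha_k|\le C\sqrt\gamma N_k(\vartheta_k^2+\gamma)\le C\sqrt\gamma\,\omega_k(1+N_k).$$
Also $|\operatorname{Re}\alpha_j|\le C\vartheta_j^3$, and $\sum_{j\ge k}\vartheta_j^3\le\vartheta_kz_k^2\le C$ by (E.2). Lemma 2 gives $\sum_{j\ge k}|\theta_j|^2\ge cz_k^2$. Therefore
$$|\Pi_{k-1}|+|\Pi_k\psi(\theta_k)|\le Ce^{-cz_k^2}.\tag{E.4}$$

To compare $\Psi_k$ with $\Psi_{k-1}$, condition on $\mathcal F_{k-1}$ and set $\delta=\Delta_{k-1}$. Since $Q_k$ is quadratic,
$$\begin{aligned}
\mathbb E_{\theta_k}[1+Q_k(B\delta+\gamma\eta)]={}&\mathbb E_{\theta_k}[1]+Q_k(B\delta)\,\mathbb E_{\theta_k}[1]\\
&+\gamma(\ell_k+2iP_kB\delta)^\top\mathbb E_{\theta_k}[\eta]+i\gamma^2\operatorname{tr}\big(P_k\mathbb E_{\theta_k}[\eta\eta^\top]\big).
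\end{aligned}$$
Apply the four expansions of Lemma 4 to the four terms, in order. The main parts add up to $1+Q_{k-1}(\delta)+\alpha_k$. The error bounds have degree at most four in $|\delta|$. By (E.1), their expectations are at most constant multiples of
$$\gamma\omega_k,\qquad\gamma\omega_kN_k,\qquad\gamma N_k(\vartheta_k^2+\gamma),\qquad\gamma^2|P_k|(\vartheta_k+\sqrt\gamma).$$
Replacing $1+Q_{k-1}(\delta)+\alpha_k$ by $e^{\alpha_k}\{1+Q_{k-1}(\delta)\}$ adds an expected error of at most $C|\alpha_k|(|\alpha_k|+\sqrt\gamma N_k)$.

Each of these five quantities is at most $C\gamma\omega_k(1+N_k)^2$. With (E.4), this gives
$$|\Psi_k-\Psi_{k-1}|\le C\Big(\frac{\gamma z_k^2}{r_k}+\frac{\gamma^{3/2}z_k}{\sqrt{r_k}}\Big)e^{-cz_k^2}.$$
For each $k$, the quantity $z_k$ is proportional to $|t|$. Integrating term by term, we obtain
$$\int_{|t|\le1/\gamma}\frac{|\Psi_n-\Psi_{k_t}|}{|t|}\,dt\le C\sum_{k=1}^n\Big(\frac\gamma{r_k}+\frac{\gamma^{3/2}}{\sqrt{r_k}}\Big)\le C\mathcal R_n.\tag{E.5}$$

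### E.3 Evaluation of the remaining term

Suppose first that $|t|>\log n$. If $k_t>k_0$, then $z_{k_t+1}\ge z_{k_t}/3>\frac13\log n$. If $k_t=k_0$, then $z_{k_t+1}\ge c|t|$. In both cases (E.1), (E.3) and (E.4) give $|\Psi_{k_t}|\le Ce^{-c\log^2n}$.

Now let $|t|\le\log n$, so that $k_t=k_0$. Since $k_0<T$, we have $M_{k_0}=\gamma^{-1}H_{k_0}\Delta_{k_0}$, and hence $\mathbb E|M_{k_0}|\le C/n$. The inequality $\rho^{j-k_0}\pi_j\le\pi_{k_0}\le1/n$ and the recursions give $|P_{k_0}|\le C|t|/\sqrt n$ and $|\ell_{k_0}|\le Ct^2/n$. Thus
$$\Psi_{k_0}=\Pi_{k_0}\{1+O((|t|+t^2)/n)\}.$$

Write $P_k=t\bar P_k$, where $\bar P_k=\sum_{j>k}B^{j-k-1}\mathcal H(h_j)B^{j-k-1}$. Define $\bar\ell_n=0$ and
$$\bar\ell_{k-1}=B\bar\ell_k+\mathcal B(h_k)+2\gamma B\bar P_kSh_k,\qquad\kappa_n=\sum_{k>k_0}\Big\{\mathbb E\big(h_k^\top g(0)\big)^3+6\gamma\bar\ell_k^\top Sh_k\Big\}.\tag{E.6}$$
Then $\gamma|\bar\ell_k|\le C/n$, so $|\kappa_n|\le Cn^{-1/2}$. Lemma 4 gives $\gamma|\ell_k+t^2\bar\ell_k|\le C|t|^3n^{-3/2}$. Also $\sum_{k\le k_0}|h_k|^2\le Cn^{-2}$. Expanding $\log\psi$ to third order yields
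$$\Pi_{k_0}=\exp\Big\{itb_n-\tfrac12V_vt^2+\tfrac16\kappa_n(it)^3+O\big((t^2+t^4)/n\big)\Big\},\qquad b_n=\gamma^2\sum_{k>k_0}\operatorname{tr}(\bar P_kS).$$

To evaluate $b_n$, let $\Gamma_j=\gamma\sum_{l=0}^{j-1}B^lSB^l$. The identity $\Gamma_j-\Gamma=B(\Gamma_{j-1}-\Gamma)B+\gamma^2A\Gamma A$ gives $|\Gamma_j-\Gamma|\le C(\gamma+\rho^{2j})$. Changing the order of summation gives
$$b_n=\gamma\sum_{j>k_0}\operatorname{tr}\{\mathcal H(h_j)\Gamma_{j-k_0-1}\},\qquad\sum_{j>k_0}H_j=\frac{\sqrt n}{\bar n}\sum_{l=T}^nA^{-1}(I-B^{l-k_0})=\sqrt nA^{-1}+O(n^{-1/2}).$$
Replacing $\Gamma_{j-k_0-1}$ by $\Gamma$ costs at most $C(\sqrt n\gamma^2+n^{-3/2})\le C\gamma$. Since $\mathcal H$ is linear and $\operatorname{tr}\{\mathcal H(A^{-1}v)\Gamma\}=v^\top b$, we get $b_n=\sqrt n\gamma\,v^\top b+O(\gamma)$.

The approximation to the law of $v^\top W_n$ stated in Theorem 3 has Fourier transform
$$\hat G(t)=\exp\big(it\sqrt n\gamma\,v^\top b-V_vt^2/2\big)\{1+\kappa_n(it)^3/6\}.$$
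The preceding estimates give $|\Psi_{k_t}-\hat G(t)|\le C\gamma(|t|+t^6)e^{-ct^2}$ for $|t|\le\log n$. For $\log n<|t|\le1/\gamma$, both terms are $O(e^{-c\log^2n})$. Together with (E.5),
$$\int_{|t|\le1/\gamma}\frac{|\Psi_n-\hat G(t)|}{|t|}\,dt\le C\mathcal R_n.$$
Esseen's smoothing inequality (Feller, 1971, Section XVI.3) bounds the uniform distance between the two distribution functions by $\pi^{-1}$ times this integral, plus $24\pi^{-1}\gamma\sup|G'|$. Here $G'$ is the density of the approximation, and it is uniformly bounded because $V_v\ge c$. The theorem follows. ∎

## Appendix F. Proof of Theorem 4

Let $X_1,\dots,X_K$ be the independent copies of $v^\top W_n/\sqrt{V_v}$, with common law $P$. Write $\bar X$ and $\operatorname{sd}(X)$ for their sample mean and standard deviation, so that $\hat t_v=\sqrt K\bar X/\operatorname{sd}(X)$.

Let $\nu$ be a signed measure with a density, total mass one and total variation at most $C$. Suppose its distribution function is uniformly within $\varepsilon$ of that of $P$. Every coordinate section of a convex set $\mathcal A\subset\mathbb R^K$ is an interval. Replacing one factor at a time therefore gives
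$$|P^{\otimes K}(\mathcal A)-\nu^{\otimes K}(\mathcal A)|\le C\varepsilon.\tag{F.1}$$
The standard deviation is a seminorm. Thus $\{\sqrt K\bar X\le z\operatorname{sd}(X)\}$ is convex for $z\le0$ and has a convex complement for $z\ge0$. The coverage event $\{\sqrt K|\bar X|\le q_\alpha\operatorname{sd}(X)\}$ is the complement of the union of two disjoint convex sets. The set $\{\operatorname{sd}(X)=0\}$ is convex and Lebesgue null. So (F.1) applies to all the events in the theorem.

Taking $\nu=\mathcal N(0,1)$ and applying Theorem 2(i) to half-spaces proves part (i).

For part (ii) we use the classical cancellation of odd Edgeworth terms in symmetric intervals; see He and Lam (2021) for its use in batching. Put $\mu=\mu_n/\sqrt K$, $\kappa=\kappa_n/(6V_v^{3/2})$ and $\mathrm{He}_3(u)=u^3-3u$. By Theorem 3, we may take $\varepsilon=C\mathcal R_n$ and let $\nu$ have density $\phi(u-\mu)\{1+\kappa\,\mathrm{He}_3(u-\mu)\}$. For the coverage event $\mathcal A$,
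$$\nu^{\otimes K}(\mathcal A)=\mathcal N(\mu,1)^{\otimes K}(\mathcal A)+\kappa J(\mu)+O(1/n),\qquad J(\mu)=\int_{\mathcal A}\sum_j\mathrm{He}_3(u_j-\mu)\prod_l\phi(u_l-\mu)\,du.$$
The function $J$ is Lipschitz, uniformly in $\alpha$, and $J(0)=0$ because $\mathcal A=-\mathcal A$. Hence $|\kappa J(\mu)|\le C\gamma$.

Finally, let $\Xi>0$ be such that $(K-1)\Xi^2$ is chi-square with $K-1$ degrees of freedom. Then
$$\mathcal N(\mu,1)^{\otimes K}(\mathcal A)=\mathbb E\big[\Phi(q_\alpha\Xi-\mu_n)-\Phi(-q_\alpha\Xi-\mu_n)\big].$$
This is an even function of $\mu_n$ with a uniformly bounded fourth derivative. At zero its value is $1-\alpha$, and its second derivative is $-2\mathbb E[q_\alpha\Xi\,\phi(q_\alpha\Xi)]=-2q_\alpha f_{K-1}(q_\alpha)$. Taylor's theorem completes the proof. ∎
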